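# Volume-Preserving Desingularization: The Evidence Classifies Subanalytic Models up to One Auxiliary Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Resolution of singularities splits a singular posterior into many monomial forms, each multiplied by an unknown amplitude. We determine how far this can be simplified by subanalytic changes of variables defined off a null set, a class that contains resolution charts and their inverses. Two models with subanalytic divergence and prior have the same deterministic evidence at every sample size if and only if, once a uniform coordinate is appended to each, they differ by such a change of variables. For analytic likelihoods on compact subanalytic sets, with subanalytic priors, equal evidence on every dataset yields one map that matches all posteriors. The auxiliary coordinate cannot be omitted. The proof rests on a geometric theorem: subanalytic families of sets with equal finite volumes are related by a subanalytic family of volume-preserving maps. For bounded subanalytic divergences and subanalytic priors, we deduce that constant amplitudes are attainable, with two auxiliary coordinates, exactly when the zeta function has finitely many poles. We also obtain a single map, independent of the sample size, through which mean-field inference recovers the deterministic log evidence up to $o(1)$, whatever the multiplicity.

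## 1 Introduction

The posterior of a neural network is in general not asymptotically Gaussian. Singular learning theory (Watanabe, 2009) describes what takes the place of the Gaussian. Let $\varphi$ be a prior density on $W\subset\mathbb R^d$, and let $K(w)$ be the Kullback-Leibler divergence from the truth to the model with parameter $w$. The **deterministic evidence** and the **population posterior** are

$$\bar Z_K(n)=\int_W e^{-nK(w)}\varphi(w)\,dw,\qquad p_n(w)=e^{-nK(w)}\varphi(w)/\bar Z_K(n).$$

For analytic models, Hironaka's theorem covers a neighbourhood of $\{K=0\}$ by finitely many charts $g$ in which

$$K(g(\xi))=\xi^{2\boldsymbol k},\qquad \varphi(g(\xi))|g'(\xi)|=\xi^{\boldsymbol h}b(\xi). \tag{1}$$

We call equation 1 a **standard form** and the positive function $b$ its **amplitude**. It leads to the expansion

$$\bar Z_K(n)\sim C\,n^{-\lambda}(\log n)^{m-1}, \tag{2}$$

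where $\lambda$ is the real log canonical threshold (RLCT), $m$ is its multiplicity and $C$ is the leading coefficient.

The paper *Variational Inference via Resolution of Singularities* (henceforth VIRS) proposes mean-field inference in the coordinates $\xi$, with the aim of recovering $C$ as well as $\lambda$. Its main theorem treats a single chart with constant amplitude and is stated for $m=1$. It leaves open how to dispense with the constant amplitude, and whether several charts are needed.

Behind these questions lies a more basic one. What can a desingularizing change of variables achieve if it must keep exact track of the prior? Any such change preserves the evidence. We prove that, with one auxiliary variable, the evidence is the only obstruction.

The class of maps must be specified. We call a set or function **tame** if it is globally subanalytic. Semialgebraic functions are tame, as are analytic functions restricted to compact semianalytic sets. The class is closed under composition, inversion and finite gluing, so it contains every map assembled from resolution charts and their inverses. Our priors are tame, for example uniform or truncated Gaussian. This is stronger than the smoothness usually assumed in singular learning theory.

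A **tame model** is a triple $(W,\varphi,F)$ of a tame set $W\subset\mathbb R^d$, a tame integrable density $\varphi\ge0$ and a tame map $F:W\to\mathbb R^D$. The first example is $F=K$. An **isomorphism** from $(W',\varphi',F')$ to $(W,\varphi,F)$ is a tame analytic diffeomorphism $g$ between open sets of full prior measure such that

$$F\circ g=F',\qquad \varphi(g(\xi))|g'(\xi)|=\varphi'(\xi).$$

The **augmentation** of a model is $W\times(0,1)$, with $\varphi$ and $F$ independent of the new coordinate.

## 2 Variational inference after a change of variables

For a source density $q$ and an injective map $g$, the deterministic evidence lower bound is

$$\Psi_K(q,g)=-\mathbb E_q\,nK(g(\xi))-\mathrm{KL}\big(q\,\big\|\,\varphi(g)|g'|\big).$$

The **gap** $\log\bar Z_K(n)-\Psi_K(q,g)$ equals $\mathrm{KL}(g_\#q\,\|\,p_n)$. Augmentation does not change the evidence, and discarding the auxiliary coordinate afterwards can only reduce this divergence.

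The mean-field family $\mathcal Q_{(0,1]}$ of Bhattacharya et al. (2020) and VIRS consists of products of truncated generalized gamma densities, proportional to $\xi_j^{2k_j\lambda_j-1}\exp(-\beta_j\xi_j^{2k_j})$ on $(0,1]$. In a standard form it recovers $\lambda$ (Bhattacharya et al., 2020), and its gap is bounded when $m=1$ (Wei & Lau, 2023). The gap generally does not vanish, even when the amplitude is constant; see Appendix A. Recovering $C$ therefore calls for other maps.

**Contribution** Theorem 5.2 states that two tame models of the same dimension have isomorphic augmentations if and only if their priors induce the same law of $F$. Corollary 5.3 expresses this condition through the evidence, both deterministic and on actual data. Thus any tame normal form with the right evidence is realized by a tame map.

In Section 6 we apply this principle to bounded tame $K$ that is positive almost everywhere and has essential infimum zero. We obtain three results.

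1. Constant amplitudes are attainable near $\{K=0\}$, with two auxiliary coordinates, if and only if the zeta function has finitely many poles (Theorem 6.1).
2. One augmented chart, independent of $n$, always admits product sources whose gap tends to zero. These recover $\lambda$, $m$ and $C$. For $m=1$ the family $\mathcal Q_{(0,1]}$ suffices (Theorem 6.2).
3. An augmented chart can make mean-field inference exact near $\{K=0\}$ for all $n$ if and only if all poles are simple (Theorem 6.3).

**Remark.** *Without tameness, maps of this kind follow easily from the transformation of Rosenblatt (1952). That construction involves logarithms of unbounded quantities, which no combination of resolution charts produces. Our theorems say what the operations of desingularization can achieve. The maps they provide may be discontinuous across null sets, and we make no claim that they can be computed efficiently.*

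## 3 Tame geometry

We use the following standard facts (van den Dries & Miller, 1996). Tame sets are closed under Boolean operations and projections, so derivatives and fibrewise infima of tame functions are tame. Tame sets split into finitely many analytic cells, on which given tame maps are analytic. A tame function of one variable has a convergent Puiseux expansion at $0^+$. The logarithm is tame on compact subintervals of $(0,\infty)$, but not on $(1,\infty)$.

We also need two deeper results.

**Theorem 3.1** (Preparation; Parusiński, 1994; Lion & Rolin, 1997). *Let finitely many tame functions of $(s,x)\in\mathbb R^D\times\mathbb R$ be given. Their domain splits into finitely many graphs over $s$ and bands*

$$a(s)<\tilde x<b(s),\qquad \tilde x=\pm(x-\theta(s)),\qquad 0\le a<b\le\infty .$$

*On each band, each of the functions has the form*

$$c(s)\,\tilde x^{\,r/\nu}\,U\big(\mathbf c(s),(a/\tilde x)^{1/\nu},(\tilde x/b)^{1/\nu}\big).$$

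*Here $r$ and $\nu\ge1$ are integers, all functions of $s$ are tame, and the tuple $\mathbf c$ is bounded. The function $U$ is analytic and positive near the closure of the range of its arguments.*

**Theorem 3.2** (Comte, Lion & Rolin, 2000). *In a tame family of sets, the parameters at which the volume is finite form a tame set. On that set the volume is a polynomial in tame functions and their logarithms.*

## 4 Related work

The closest statistical work is that of Bhattacharya et al. (2020), VIRS and Wei & Lau (2023), which takes a standard form as given. Lin (2011) computes leading coefficients of monomial integrals. Auxiliary coordinates are used in normalizing flows by Huang et al. (2020).

Moser (1965) showed that total volume classifies smooth volume forms on a closed connected manifold. Colin de Verdière & Vey (1979) treated a volume form together with a Morse function. Our setting allows arbitrary singularities, at the price of cutting along null sets.

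Kontsevich & Zagier (2001) conjectured that equalities between semialgebraic integrals follow from elementary rules. Cresson & Viu-Sos (2022) study a version in terms of volume-preserving maps. Ayoub (2015) proved a relative version for Laurent series, and Cluckers &Halupczok (2021) proved a $p$-adic analogue. Theorem 5.1 is a real subanalytic analogue with arbitrarily many parameters. It yields an actual bijection, which is stronger than an identity in a Grothendieck group. We know of no earlier statement of it, and it does not imply the original conjecture.

Our reduction to boxes follows the integration scheme of Lion & Rolin (1998), developed by Cluckers & Miller (2011). Working over a valued field of parameters is in the spirit of Hrushovski & Kazhdan (2006) and Kaiser (2018). Lemma 5.4 is an instance of separative cancellation (Ara et al., 1998). The additional work here is to realize each integration step by a map and to control every subtracted term so that it can be cancelled. The positivity argument in Theorem 6.1 is familiar from phase-type distributions (O'Cinneide, 1991).

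## 5 The evidence is a complete invariant

Call two tame families of sets **congruent** if there is a map, tame jointly in the parameter and the point, that for each parameter is a volume-preserving bijection between subsets of full measure.

**Theorem 5.1.** *Let $S$ be tame, and let $X,Y\subset S\times\mathbb R^{k+1}$ be tame. If the fibres $X_s$ and $Y_s$ have equal finite volumes for every $s\in S$, then $X$ and $Y$ are congruent.*

**Theorem 5.2.** *Two tame models $(W,\varphi,F)$ and $(W',\varphi',F')$ of the same dimension satisfy $F_\#\varphi=F'_\#\varphi'$ if and only if their augmentations are isomorphic.*

Models of different dimensions can first be padded with uniform coordinates.

**Corollary 5.3.** *Let $\varphi,\varphi'$ be tame probability densities on tame sets $W,W'\subset\mathbb R^d$.*

1. *For tame $K,K'\ge0$, the deterministic evidences agree at every positive integer $n$ if and only if $(W,\varphi,K)$ and $(W',\varphi',K')$ have isomorphic augmentations.*
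2. *Let $W,W'$ be compact. Suppose that, for every observation $z$, the likelihoods $p(z|\cdot)$ and $p'(z|\cdot)$ are analytic on fixed neighbourhoods of them. Then the evidences agree on every finite dataset if and only if some tame prior-preserving isomorphism $g$ of the augmentations satisfies $p(z|g(\xi))=p'(z|\xi)$ for all $z$. This one map carries posterior to posterior for every dataset.*

The proof of Theorem 5.1 has three steps. We write each family as a difference of sums of simple boxes, with a subtracted part controlled by the family itself. Next we show that equal volumes give equal formal expressions. Finally we cancel the subtracted parts.

### 5.1 A calculus of integrands

Fix an ultrafilter $\mathfrak u$ in the Boolean algebra of tame subsets of $S$. The example to keep in mind is $s\to0^+$ in $S=(0,1)$. A statement holds **eventually** if it holds on a member of $\mathfrak u$.

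Suppose that every ultrafilter contains a set on which a congruence exists. By compactness of the space of ultrafilters, finitely many of these sets cover $S$, and the congruences can be glued. We may therefore work at $\mathfrak u$.

Tame functions on $S$, modulo eventual equality, form an ordered field $R$. Every bounded $c\in R$ has a real limit $\bar c$. We call $c$ **small** if its limit is zero and **large** if it exceeds every real number. The letter $N$ denotes a sufficiently large integer, independent of all variables and parameters.

An **integrand** is a tame function $f(s,x)\ge0$ with $x\in\mathbb R^k$. We identify it with its region $\{(x,y):0<y<f(s,x)\}$. By stacking intervals, every tame family of finite volume in $\mathbb R^{k+1}$ is congruent to such a region.

Let $\mathcal M_k$ be the set of integrands modulo eventual congruence. Addition of integrands corresponds to disjoint union, so it makes $\mathcal M_k$ a commutative monoid. Multiplication by positive elements of $R$ stretches the $y$-axis and is also well defined. We write

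- $A\le B$ if $B=A+A'$ for some $A'$;
- $A\preceq B$ if $A\le NB$ for some $N$;
- $A\asymp B$ if $A\preceq B$ and $B\preceq A$.

Intersecting regions gives the **refinement property**: if $A\le\sum B_i$, then $A=\sum A_i$ with $A_i\le B_i$.

**Lemma 5.4.** *If $A+E=B+E$, $E\preceq A$ and $E\preceq B$, then $A=B$.*

*Proof.* Choose $N$ with $E\le NA$ and $E\le NB$, and put $\delta=1/(2N)$. Applying $\delta A+\delta E=\delta B+\delta E$ a total of $N$ times gives $\frac12A+\delta E=\frac12B+\delta E$. Add the complement of $\delta E$ in $\frac12A$ to both sides. This gives $A=\frac12B+\frac12A$. By symmetry, $B$ equals the same element. $\square$

For a tame function $\gamma\ge1$, let $\ell(\gamma)$ be the integrand $1_{(1,\gamma)}(y)/y$ in a fresh variable $y$. Its volume is $\log\gamma$. Unused variables carry the factor $1_{(0,1)}$.

A tame change of variables, with its Jacobian, preserves the class of an integrand. In particular, a variable can be integrated out whenever there is a tame primitive. For rational $r>0$ this gives

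$$\ell(\gamma\gamma')=\ell(\gamma)+\ell(\gamma'),\qquad \ell(\gamma^r)=r\,\ell(\gamma),\qquad \ell(\gamma)=\log\gamma\ \text{ if }\gamma\le N. \tag{3}$$

Since $\gamma^{-r}/y\le y^{-1-r}$ on $(1,\gamma)$, it also gives

$$\gamma^{-r}\ell(\gamma)\le 1/r. \tag{4}$$

These relations hold with any other variables as parameters, so they may be used inside products.

### 5.2 Reduction to boxes

A **box** is an integrand $c\,\ell(\gamma_1)\cdots\ell(\gamma_j)$ with $j\le k$, where $c>0$ and $\gamma_i\ge1$ belong to $R$. We call $A$ **reducible** if

$$A+U=V,\qquad U,V\text{ finite sums of boxes},\qquad U\preceq A. \tag{5}$$

In that case $V\asymp A$. Sums of reducible elements are reducible. So are their products with boxes in fresh variables. We also have a rule for differences:

$$\text{if }A+A'=A'',\ \ A'\preceq A,\ \text{ and }A',A''\text{ are reducible, then so is }A. \tag{6}$$

Indeed, in the evident notation, $A+(V'+U'')=V''+U'$ and $V'+U''\preceq A$.

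**Lemma 5.5.** *Let $x$ be one real variable. Then $A=f(x)\,\ell(\gamma_1(x))\cdots\ell(\gamma_j(x))$ either has infinite volume eventually or is reducible in $\mathcal M_{j+1}$.*

*Proof.* Wherever $\gamma_i<2$, absorb $\ell(\gamma_i)$ into $f$ by equation 3. We may thus assume $\gamma_i\ge2$ and $f>0$. Apply Theorem 3.1, then translate, reflect and make a power substitution. We are reduced to an interval $(a,b)$ on which

$$f=c\,x^{r-1}u,\qquad \gamma_i=c_i\,x^{r_i}u_i .$$

The exponents are integers, and $u,u_i$ have the form $U(\mathbf c,a/x,x/b)$. They are bounded above and below by positive constants.

*Step 1: short intervals.* Consider a subinterval $(a_1,b_1)$ with $b_1/a_1$ bounded, and let $g_i\in R$ be the infimum of $\gamma_i$ on it. The ratio $\gamma_i/g_i$ is bounded, so $\ell(\gamma_i)=\ell(g_i)+\log(\gamma_i/g_i)$.

Expand the product. Each term is a box times a nonnegative analytic function of $x/b_1$ and of bounded parameters. That function is analytic near the compact set of limiting values of its arguments, so it has a tame primitive in $x$. Hence the part of $A$ over $(a_1,b_1)$ is a sum of boxes.

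*Step 2: separating the logarithms.* Now let $b/a$ be large or infinite. Remove the short intervals $(a,Na)$ and $(b/N,b)$ when they exist, and rename the endpoints $a,b$.

By a **series** we mean a real power series in small parameters and in $a/x$, $x/b$ that converges absolutely when the last two arguments have modulus at most 2. The original $U$ is analytic and positive near $(\bar{\mathbf c},0,0)$. For large $N$, therefore, $u$, $u_i$ and $\log u_i$ are series.

Put $m_i=(x/a)^{r_i}$, $1$ or $(b/x)^{-r_i}$ according as $r_i$ is positive, zero or negative. Since $\gamma_i\ge2$, the first case forces $a>0$ and the last forces $b<\infty$.

Let $g_i=\frac12\inf(\gamma_i/m_i)$. Then $g_i\ge1$. This is immediate if $r_i=0$. Otherwise, moving the endpoint gained a factor $N^{|r_i|}$, which exceeds the bounded ratio between any two values of $u_i$. Thus $\gamma_i=g_im_iu_i'$, where $u_i'\ge2$ is bounded and $\log u_i'$ is a series. By equation 3, $A$ is a sum of boxes times integrands

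$$T=x^{r-1}u(x)\,\ell(x/a)^p\,\ell(b/x)^q\quad\text{on }(a,b),$$

where $u$ is a series bounded below by a positive constant.

By the substitution $x\mapsto1/x$ we may assume $r\ge0$. If $b=\infty$, or if $a=0=r$, the volume is infinite. Otherwise rescale so that $b=1$. Then $a$ is small, and $p=0$ if $a=0$.

*Step 3: splitting the series.* Use $x\cdot(a/x)=a$ to write $u$ as a series in $x$ plus a series in $a/x$, with $a$ as a further small parameter. Separating finitely many initial terms gives a finite sum

$$x^ru=\sum_\sigma\chi_\sigma v_\sigma,\qquad \chi_\sigma=c_\sigma x^{n_\sigma},\qquad 0<\chi_\sigma\le x^r\ \text{ on }(a,1).$$

Here $v_\sigma$ is a series in $x$ if $n_\sigma>0$, a bounded constant if $n_\sigma=0$, and a series in $a/x$ if $n_\sigma<0$. The monomials used are $x^r(a/x)^i$ for $0\le i\le r+1$, together with $x$ when $r=0$. When $a=0$, only $x^r$ occurs.

We have

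$$x^ru+N\sum_\sigma\chi_\sigma=\sum_\sigma\chi_\sigma(v_\sigma+N),$$

and the added term is at most a constant times $x^ru$. Apply equation 6, and use $x\mapsto a/x$ on the terms with $n_\sigma<0$. It remains to treat

$$h(x)\,x^{-1}\ell(x/a)^p\,\ell(1/x)^q \tag{7}$$

in two cases. In the first, $h=1$ and $a>0$. In the second, $h=x^\nu v(x)$, where $\nu\ge1$ and $v$ is a series in $x$ bounded below by a positive constant on $[0,1]$.

*Step 4: integration by parts.* Let $D_{p,q}(h)$ be the integrand $h(x)/(x\prod y_i\prod y_i')$ on

$$a<y_1<\dots<y_p<x<y_1'<\dots<y_q'<1 .$$

Rescaling and permuting variables shows that equation 7 equals $p!\,q!\,D_{p,q}(h)$. It also shows that $D_{p,q}(1)=\ell(1/a)^{p+q+1}/(p+q+1)!$, which settles the first case.

In the second case, $h_1(x)=\int_0^xh(t)\,dt/t$ is tame and has the same form as $h$. Integrating $x$ between its two neighbours gives

$$D_{p,q}(h)+D^-=D^+,$$

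where

$$D^-=\begin{cases}D_{p-1,q}(h_1),&p\ge1,\\ h_1(a)\,\ell(1/a)^q/q!,&p=0,\end{cases}\qquad D^+=\begin{cases}D_{p,q-1}(h_1),&q\ge1,\\ h_1(1)\,\ell(1/a)^p/p!,&q=0.\end{cases}$$

When $a=0$, we read $D^-=0$ and $\ell(1/a)^0=1$.

Restricting equation 7 to $\frac14<x<\frac12$ shows that $\ell(1/a)^p\preceq D_{p,q}(h)$. On the other hand, equation 4 gives $h_1(x)\ell(1/x)^q\preceq x^{1/2}$ uniformly in $x$, and $\ell(x/a)\le\ell(1/a)$. Hence $D^-\preceq\ell(1/a)^p\preceq D_{p,q}(h)$. Equation 6 and induction on $p+q$ finish the proof. $\square$

**Proposition 5.6.** *Every element of $\mathcal M_k$ with eventually finite volume is reducible.*

*Proof.* We treat integrands $A=f\prod_{l\le j}\ell(\gamma_l)$, where $f$ and the $\gamma_l$ depend on $i\le k-j$ variables, by induction on $i$. For $i=0$ there is nothing to prove.

For $i\ge1$, regard the first $i-1$ variables as parameters and apply Lemma 5.5 at every ultrafilter on $S\times\mathbb R^{i-1}$. Compactness gives a finite tame partition of this space. On each part, either the fibres have infinite volume or equation 5 holds fibrewise with $U\le NA$. By Fubini's theorem, parts of the first kind have null slices over almost all of the remaining variables for each relevant $s$, and can be discarded.

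Summing over the other parts gives $A+U=V$ with $U\preceq A$. Here $U$ and $V$ are sums of integrands of the same kind in $i-1$ variables, with at most $j+1$ logarithmic factors. They have finite volume, so they are reducible by induction. Apply equation 6. $\square$

### 5.3 Independence of logarithms

Let $G$ be the multiplicative group $R_{>0}$ modulo the elements $u$ for which $u$ and $1/u$ are both bounded. It is a totally ordered $\mathbb Q$-vector space.

Let $\eta=(\eta_1,\dots,\eta_r)$ be positive elements of $R$ that are linearly independent in $G$. A **basic set** is a subset of $\mathbb R_{>0}^r$ defined by finitely many inequalities $y^\sigma>N$, where $\sigma\in\mathbb Q^r$ and $\eta^\sigma$ is large. Eventually $\eta$ lies in any given basic set.

**Lemma 5.7.** *For every $S_0\in\mathfrak u$, the image $\eta(S_0)$ contains a basic set.*

*Proof.* We claim that every tame function on $\mathbb R^r$ is, on some basic set, either identically zero or of constant sign and within constant factors of a monomial. The lemma follows by applying the claim to the indicator function of $\eta(S_0)$.

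We use induction on $r$, the case $r=0$ being trivial. Prepare the function in $y_r$ by Theorem 3.1. Apply the induction hypothesis to the graphs and walls of the partition, the centres $\theta$, the coefficients and the indicator functions of the bases.

By independence, the ratio of $\eta_r$ to any monomial in $\eta_1,\dots,\eta_{r-1}$ is large or small. On a smaller basic set, $y_r$ is therefore much greater or much less than the absolute value of each nonzero graph, wall and centre. This basic set lies in a single band, and on it $|y_r-\theta|$ is comparable to $y_r$ or to $|\theta|$. The claim follows. $\square$

Basic sets are nonempty and open, so $r\le\dim S$. Thus $G$ is finite-dimensional. From now on $\eta$ is a basis of $G$ consisting of large elements, and $\ell^\alpha=\prod_i\ell(\eta_i)^{\alpha_i}$.

Let $0=G_0\subset\dots\subset G_J=G$ be the convex subspaces of $G$. Each $G_j/G_{j-1}$ has an order-preserving embedding in $\mathbb R$. Extend it to a $\mathbb Q$-linear map $\phi_j:G\to\mathbb R$. An element of $G_j\setminus G_{j-1}$ has **level** $j$. Large elements $\gamma,\gamma'$ of the same level are bounded by powers of each other, so $\ell(\gamma)\asymp\ell(\gamma')$.

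Define the polynomials

$$L_i(\omega)=\sum_{j=1}^J\phi_j(\eta_i)\,\omega^{(k+2)^j}.$$

If $\eta^\sigma$ is large, then $\sigma\cdot L(\omega)$ is nonconstant with positive leading coefficient. By Lemma 5.7, for any $S_0\in\mathfrak u$, any $\rho\in\mathbb R^r$ and all large real $\omega$, we can choose $s(\omega)\in S_0$ with

$$\log\eta(s(\omega))=L(\omega)+\rho .$$

We call $s(\omega)$ a **test path**. Every nonzero element of $R$ is, in absolute value, within constant factors of a monomial in $\eta$. After shrinking $S_0$, any finitely many given small elements therefore decay along the path faster than every power of $\omega$. Likewise, given large elements grow faster than every power.

**Lemma 5.8.** *If $P\in R[X_1,\dots,X_r]$ and $P(\log\eta)=0$ eventually, then $P=0$.*

*Proof.* Otherwise, divide $P$ by a coefficient of greatest absolute value. The limits of the coefficients then form a nonzero real polynomial $\bar P$. Along a test path, $\bar P(L(\omega)+\rho)\to0$. This is a polynomial in $\omega$, so it vanishes identically. Setting $\omega=0$ gives $\bar P(\rho)=0$ for every $\rho$, a contradiction. $\square$

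Any finite set of positive elements of $G$ lies in the cone spanned by some basis of positive elements (Zariski, 1940; Elliott, 1979). Given finitely many boxes, we can thus choose $\eta$ so that each large $\gamma$ in them equals $u\eta^\sigma$, with $\sigma\ge0$ and with $u$ and $1/u$ bounded. Replacing each $\eta_i$ by $\eta_i/N$ makes $u\ge1$.

By equation 3, the boxes then become polynomials in $\ell(\eta_1),\dots,\ell(\eta_r)$ of degree at most $k$, with nonnegative coefficients in $R$. We call such a basis **adapted** to the boxes.

### 5.4 Cancellation

**Lemma 5.9.** *If $A,B\in\mathcal M_k$ eventually have equal finite volumes, then $A\preceq B$.*

*Proof.* By Proposition 5.6 there are nonzero boxes $\mu_i$ and a real $\delta>0$ with $\delta\sum\mu_i\le A\le\sum\mu_i$. Apply refinement to the complement of $\delta\sum\mu_i$ in $A$. This gives $A=\sum A_i$ with $A_i\asymp\mu_i$.

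Write $A_i+U_i=V_i$ and $B+U'=V'$ as in equation 5, and choose a basis adapted to all these boxes. Form the polynomials $P_i=V_i-U_i$ in $R[X]$. By Lemma 5.8,

$$P:=\sum_iP_i=V'-U'.$$

Every term $cX^\beta$ of $P_i$ satisfies $|c|\ell^\beta\le U_i+V_i\preceq\mu_i$. Similarly, every term of $P$ satisfies $|c|\ell^\beta\preceq B$.

Let $\mu$ be maximal among the $\mu_i$ for the preorder $\preceq$. It suffices to show that $\mu\preceq B$. Replacing each large argument in $\mu$ by a basis element of the same level gives $\mu\asymp c_0\ell^\alpha$. Put $I=\{i:\mu_i\asymp\mu\}$ and $Q=\sum_{i\in I}P_i$. Taking volumes, we have eventually

$$Q(\log\eta)\ge \frac{c_0}{N}(\log\eta)^\alpha,\qquad |c|(\log\eta)^\beta\le Nc_0(\log\eta)^\alpha\quad\text{for each term }cX^\beta\text{ of }Q. \tag{8}$$

Along a test path, $(\log\eta)^\beta$ grows like $\omega$ to the power $\sum_i\beta_i(k+2)^{\operatorname{level}(\eta_i)}$. Since $|\beta|\le k$, this exponent determines the number of factors at each level. So the ratio $|c|(\log\eta)^\beta/\big(c_0(\log\eta)^\alpha\big)$ tends to zero or infinity unless both of the following hold:

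- $|c|/c_0$ is neither small nor large;
- $\alpha$ and $\beta$ have the same number of factors at each level.

By equation 8, no ratio tends to infinity and not all tend to zero. Hence some term $cX^\beta$ of $Q$ satisfies both conditions, and then $|c|\ell^\beta\asymp\mu$.

For $i\notin I$, let $c_i$ be the coefficient of $X^\beta$ in $P_i$. If $c_i/c$ were not small, we would have $\mu\preceq|c_i|\ell^\beta\preceq\mu_i$. Maximality would then put $i$ in $I$. So each $c_i/c$ is small, and the coefficient of $X^\beta$ in $P$ is $c$ times an element with limit 1. Thus $\mu\preceq B$. $\square$

*Proof of Theorem 5.1.* Let $A,B$ be the classes of $X,Y$ at an arbitrary ultrafilter. Write $A+U=V$ and $B+U'=V'$ as in equation 5. The sums of boxes $V+U'$ and $V'+U$ have equal volumes. In an adapted basis they are the same polynomial by Lemma 5.8, so they are equal in $\mathcal M_k$. Hence

$$A+(U+U')=B+(U+U').$$

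Lemma 5.9 gives $A\asymp B$, so $U+U'\preceq A$ and $U+U'\preceq B$. Lemma 5.4 gives $A=B$. $\square$

*Proof of Theorem 5.2.* Isomorphisms preserve the law of $F$. For the converse, discard null sets and split both models into finitely many open tame pieces on which the prior is positive and the map is analytic of constant rank. Partition $\mathbb R^D$ into analytic cells compatible with the images of the pieces.

Let $S$ be a cell of dimension $r$, identified by a coordinate projection with an open subset of $\mathbb R^r$. Pieces of rank below $r$ do not meet $F^{-1}(S)$, and pieces of higher rank meet it in null sets. Up to a null set, $F^{-1}(S)$ therefore splits into finitely many open tame sets on which $s=F(w)$ and some $d-r$ coordinates $x$ of $w$ form a coordinate system.

Express the prior in each of these systems and add the results to get a tame integrand $f(s,x)$. Stretching the auxiliary coordinate and stacking the pieces identifies the augmentation over $S$ with the region of $f$, carrying Lebesgue measure. Define $f'$ in the same way.

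By hypothesis, $\int f\,dx=\int f'\,dx<\infty$ for almost every $s$. By Theorem 3.2, both integrals are finite and analytic on an open tame subset of $S$ of full measure, so they agree everywhere on it. Apply Theorem 5.1 there and combine the maps over all cells. Removing tame null sets makes the result an analytic diffeomorphism. $\square$

*Proof of Corollary 5.3.* In both parts an isomorphism clearly preserves the evidence. In part 1, the evidences are the moments of the bounded variable $e^{-K}$, so they determine the law of $K$.

For part 2, recall that the ring of functions analytic near a compact cube is Noetherian (Frisch, 1967). Covering $W\times W'$ by finitely many cubes, we find $z_1,\dots,z_D$ such that the equations $p(z_i|w)=p'(z_i|w')$ imply $p(z|w)=p'(z|w')$ for every $z$. Let $F=(p(z_i|\cdot))_{i\le D}$ and $F'=(p'(z_i|\cdot))_{i\le D}$. These maps are tame and bounded. Their mixed moments are evidences of datasets, so they have the same law. Apply Theorem 5.2. $\square$

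## 6 Exact desingularization

Throughout this section, $(W,\varphi,K)$ is a tame model in which $K$ is bounded, positive almost everywhere under the prior, and has essential infimum zero. Put $W_\epsilon=\{K<\epsilon\}$.

On a small interval $(0,\epsilon)$ the law of $K$ has a density $v(t)$, which is the volume of an integrand in $d-1$ variables. At $t\to0^+$, the field $R$ consists of the convergent Puiseux series. Proposition 5.6 therefore recovers the known expansion

$$v(t)=\sum_{\alpha\ge\lambda}t^{\alpha-1}Q_\alpha\big(\log\tfrac1t\big),\qquad \deg Q_\alpha\le d-1. \tag{9}$$

The coefficient of each power of $\log\frac1t$ is a convergent Puiseux series. The polynomial $Q_\lambda$ has degree $m-1$ and leading coefficient $C/\Gamma(\lambda)$, in agreement with equation 2.

The **zeta function** is the meromorphic continuation of $\zeta(z)=\int K^z\varphi\,dw$. Its poles are the points $-\alpha$ with $Q_\alpha\ne0$, and the pole at $-\alpha$ has order $1+\deg Q_\alpha$.

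**Theorem 6.1.** *The following are equivalent.*

1. *The zeta function has finitely many poles.*
2. *For some $\epsilon>0$, the twice augmented model $W_\epsilon\times(0,1)^2$ is isomorphic to a finite disjoint union of unit cubes, on each of which $K=\epsilon\,\xi^{2\boldsymbol k}$ and the prior is a constant times $\xi^{\boldsymbol h}$.*

*Proof.* Each cube in statement 2 contributes a constant times $\epsilon^z\prod_i(2k_iz+h_i+1)^{-1}$ to $\zeta$. The complement of $W_\epsilon$ contributes an entire function. So statement 2 implies statement 1.

Conversely, suppose that the sum in equation 9 is finite. Substituting $t=\epsilon e^{-\sigma}$ gives

$$\epsilon^{-z-\lambda}\int_0^\epsilon t^zv(t)\,dt=\sum_\alpha\sum_{j=0}^{d-1}\frac{\epsilon^{\alpha-\lambda}\,Q_\alpha^{(j)}(\log\frac1\epsilon)}{(z+\alpha)^{j+1}}. \tag{10}$$

As $\epsilon\to0$, the coefficients with $\alpha>\lambda$ tend to zero. Those with $\alpha=\lambda$ are eventually nonnegative, and the coefficient of $(z+\lambda)^{-1}$ is bounded below by a positive constant. For each $\alpha>\lambda$, rewrite a fixed positive amount of that term using

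$$\frac1{z+\lambda}=\sum_{j=1}^d\frac{(\alpha-\lambda)^{j-1}}{(z+\alpha)^j}+\frac{(\alpha-\lambda)^d}{(z+\lambda)(z+\alpha)^d}.$$

For small $\epsilon$, equation 10 becomes a positive combination of products of at most $d+1$ factors $(z+\lambda_i)^{-1}$, with positive rational $\lambda_i$.

Choose integers with $(h_i+1)/(2k_i)=\lambda_i$, and put $h_i=k_i=0$ for the unused coordinates. We obtain finitely many standard forms of dimension $d+1$ with constant amplitudes. Their union has the same Mellin transform as $W_\epsilon\times(0,1)$, hence the same law of $K$. Apply Theorem 5.2. $\square$

The necessity of statement 1 uses neither tameness of the charts nor the number of auxiliary coordinates. Constant amplitude is thus a strong restriction. The next theorem shows that recovering the evidence does not require it.

**Theorem 6.2.** *There are $\epsilon,\delta>0$ and a single isomorphism $g$, independent of $n$, from a model on $(0,\epsilon)\times(0,1)^d$ onto $W_\epsilon\times(0,1)$, with $K(g(t,x))=t$ and the following property. For explicit product densities $q_n$, the gap is $O(1/\log n)$ and*

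$$\Psi_K(q_n,g)=-\lambda\log n+(m-1)\log\log n+\log C+O(1/\log n).$$

*If $m=1$, both errors are $O(n^{-\delta})$, and a fixed coordinatewise change of variables puts $q_n$ in $\mathcal Q_{(0,1]}$.*

*Proof.* Choose a rational $\delta>0$ such that every exponent $\alpha\ne\lambda$ in equation 9 is at least $\lambda+d\delta$. For a constant $\kappa>1$, put

$$\tau=\kappa t^\delta,\qquad \Lambda=\int_0^1\frac{dx}{x+\tau}=\log(1+1/\tau).$$

Substitute $\log\frac1t=\big(\Lambda+\log\kappa-\log(1+\tau)\big)/\delta$ into equation 9. This gives $v=t^{\lambda-1}\sum_{j<d}b_j(t)\Lambda^j$, where the $b_j$ are convergent Puiseux series.

For $j\ge m$ we have $b_j=O(t^{d\delta})$. For $j<m$ we have

$$b_j=c_j+O(t^\delta),\qquad c_j=\frac{Q_\lambda^{(j)}(\delta^{-1}\log\kappa)}{j!\,\delta^j}.$$

Fix $\kappa$ so large that all these $c_j$ are positive. Note that $c_{m-1}=C\delta^{1-m}/\Gamma(\lambda)$. Define

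$$J(t,x)=t^{\lambda-1}\sum_{j<d}b_j(t)\prod_{i\le j}\frac1{x_i+\tau}.$$

The summands with $j\ge m$ are $O(t^{d\delta-(d-1)\delta})$, so uniformly in $x$,

$$J(t,x)=\big(1+O(t^\delta)\big)\,t^{\lambda-1}\sum_{j<m}c_j\prod_{i\le j}\frac1{x_i+\tau}. \tag{11}$$

For small $\epsilon$, the function $J$ is tame and positive on $(0,\epsilon)\times(0,1)^{d-1}$, and $\int J\,dx=v(t)$. Theorem 5.2 supplies $g$, with pulled-back prior $J$.

Let $\tau_n=\kappa n^{-\delta}$ and $\Lambda_n=\log(1+1/\tau_n)=\delta\log n+O(1)$. Take

$$q_n(t,x)\propto t^{\lambda-1}e^{-nt}\prod_{i<m}\frac1{x_i+\tau_n}.$$

Its normalizing constant is $\Gamma(\lambda)n^{-\lambda}\Lambda_n^{m-1}$, up to an exponentially small relative error. Keeping only the summand $j=m-1$ in equation 11 gives

$$\Psi_K(q_n,g)\ge\log\big(c_{m-1}\Gamma(\lambda)n^{-\lambda}\Lambda_n^{m-1}\big)-O(n^{-\delta})-\sum_{i<m}\mathbb E_{q_n}\log\frac{x_i+\tau}{x_i+\tau_n}.$$

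Each logarithm in the last sum is at most $\tau/(x_i+\tau_n)$. We have $\mathbb E\tau=O(\tau_n)$ and $\mathbb E(x_i+\tau_n)^{-1}\le1/(\tau_n\Lambda_n)$. By independence, the sum is at most $O(1/\log n)$.

In the other direction, $\Psi_K\le\log\bar Z_K(n)$. By equation 9, equation 2 holds with relative error $O(1/\log n)$. This proves the general claim.

If $m=1$, the last sum is empty and the relative error in equation 2 is $O(n^{-\delta})$. Put $t=\epsilon\xi_0^2$ and $x_i=\Phi(\xi_i)$, where $\Phi$ is the distribution function of the density proportional to $e^{-\xi^2}$ on $(0,1]$. In these coordinates every factor of $q_n$ is a truncated generalized gamma density. $\square$

For $m\ge2$, the source contains $m-1$ approximately log-uniform factors, which are not generalized gamma densities. Like the analysis in VIRS, the theorem concerns the deterministic objective. It does not assert that the gap to the data-dependent posterior vanishes.

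**Theorem 6.3.** *All poles of $\zeta$ are simple if and only if, for some $\epsilon>0$, an isomorphism from a model on a cube onto $W_\epsilon\times(0,1)$ pulls back the population posterior conditioned on $W_\epsilon$ to a product density for every $n$.*

*Proof.* If all poles are simple, equation 9 contains no logarithms, so $v$ is tame on a small interval $(0,\epsilon)$. Apply Theorem 5.2 to the model on $(0,\epsilon)\times(0,1)^{d-1}$ with divergence $t$ and prior $v(t)$, and rescale $t$. Its posteriors are products.

Conversely, compare the product densities for $n=1$ and $n=2$. The pulled-back prior is then a product, and on its support $K\circ g=\sum_iK_i(\xi_i)$ almost everywhere. Fixing generic values of the other coordinates shows that the prior factors and the $K_i$ are tame. We may normalize each $K_i$ to have essential infimum zero.

Near zero, the law of each $K_i$ is a possible atom at zero plus a Puiseux density. The convolution of two powers of $t$ is a multiple of a power of $t$. Hence the expansion of $v$ contains no logarithms, and all poles are simple. $\square$

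## 7 Examples

Our first example is the network $a\tanh(bx)$ considered in VIRS. The truth is zero, the input is uniform on $[0,1]$ and the prior is uniform on $[0,1]^2$. Then $K=a^2\psi(b)^2$, where $\psi$ is the odd analytic function, positive for $b>0$, with $\psi(b)^2=\frac12(1-\tanh(b)/b)$. Hence

$$\zeta(z)=\frac1{2z+1}\int_0^1\psi(b)^{2z}\,db .$$

Each nonzero Taylor coefficient of $\psi^{-1}$ produces a pole. If $\psi^{-1}$ were a polynomial $P$, analytic continuation would give $b=P(\psi(b))$ for all real $b$. This is impossible because $\psi$ is bounded. So $\zeta$ has infinitely many poles, and no finite partition into standard forms has constant amplitudes. This confirms the doubt expressed in VIRS. Nevertheless, Theorem 6.2 applies with $\lambda=\frac12$ and $m=2$, and gives a vanishing gap.

The second example shows that **the auxiliary coordinate in Theorem 5.2 is necessary**. On $[0,1]\times[-1,1]$ take $K=w_1^2w_2^2$, with priors $\varphi=\frac12$ and $\varphi'=\frac14(2+w_1w_2)$. By symmetry they give the same law of $K$.

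The level set $|w_1w_2|=t$ consists of two arcs $t<w_1<1$. They carry the measure $\frac12\,dw_1/w_1$ under $\varphi$ and the measures $\frac14(2\pm t)\,dw_1/w_1$ under $\varphi'$. For small $t$, an isomorphism without augmentation would match finitely many subarcs with tame endpoints. On the arc with the plus sign, some subarc $(a,b)$ has $b/a$ of order $t^{-r}$ with $r>0$. Let its image $(a',b')$ have $b'/a'$ of order $t^{-r'}$. Equality of measures reads

$$(2+t)\log(b/a)=2\log(b'/a').$$

This would make $\big((2+t)r-2r'\big)\log\frac1t$ a Puiseux series, which it is not.

The last example shows that **semialgebraic maps do not suffice**, even for regular polynomial models. Take $K=w_1^2+w_2^2$ on the unit disc and $K'=w_1$ on the unit square, both with uniform priors. In each case the divergence is uniformly distributed on $(0,1)$. An isomorphism from the augmented square to the augmented disc has constant Jacobian $\pi$.

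Suppose that it were semialgebraic. Consider the numbers $c$ for which some semialgebraic map of the same complexity is a bijection between these two sets, off subsets of lower dimension, with absolute Jacobian $c$. By quantifier elimination, these numbers form a semialgebraic set defined over $\mathbb Q$. Comparing volumes shows that this set is $\{\pi\}$, contradicting the transcendence of $\pi$.

## 8 Conclusion

For subanalytic models, the evidence is a complete invariant of prior-preserving subanalytic reparametrization once one auxiliary coordinate is allowed. A normal form can therefore be designed by matching its evidence, without examining a resolution. In this way we decided when constant amplitudes and exact factorization are possible, and obtained one fixed chart in which mean-field inference recovers the RLCT, the multiplicity and the leading coefficient of the deterministic evidence. Whether practical flow architectures can learn these maps efficiently remains open.

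## A The gap in an ordinary standard form

Consider equation 1 on the unit cube with constant amplitude, $d\ge2$, all $k_j>0$ and $m=1$. In the variables $s_j=\xi_j^{2k_j}$, the divergence is $\prod_js_j$ and the prior is proportional to $\prod_js_j^{\lambda_j-1}$. Order the coordinates so that $\lambda=\lambda_1<\lambda_j$ for $j\ge2$, and let $\pi_j$ be the $\mathrm{Beta}(\lambda_j-\lambda,1)$ density.

For any product source, optimize the first factor and extend its range to $(0,\infty)$. This gives

$$\Psi_K\le\log(Cn^{-\lambda})-\sum_{j\ge2}\Big[\lambda\big(\log\mathbb E_{q_j}s_j-\mathbb E_{q_j}\log s_j\big)+\mathrm{KL}(q_j\|\pi_j)\Big].$$

Both terms in each bracket are nonnegative. The first tends to zero only if $s_j/\mathbb Es_j\to1$ in probability. The second tends to zero only if $q_j\to\pi_j$ in total variation. These two conditions are incompatible, so the gap stays bounded away from zero as $n\to\infty$.
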